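# The Limits of ODE Models for Dynamic Matching: Stability for Pairs, Universality for Triples, and a Sharp Factor $k-1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai and He (2023) proposed ordinary differential equations (ODEs) for evaluating the Greedy and Patient Algorithms in heterogeneous matching markets. We show that the long-run validity of this approach is governed by the number $k$ of agents allowed in one exchange. For $k=2$, on every network and under every priority rule, the ODE is a contraction and approximates the stochastic market uniformly in time. For $k=3$ the ODE is universal: with uniformly random choice of partners, either algorithm can reproduce any smooth dynamical system to any accuracy. Nevertheless, for every $k$, the long-run matching rate predicted by the ODE is within a factor $k-1$ of the stationary rate, and the rates reached from two initial pools are within the same factor. The latter bound is sharp. In particular, some markets with three-way exchange lose nearly half of their agents when opened empty and almost none when opened with a small seed. The difference lasts for a time exponential in the market size.

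## 1. Introduction

Kidney exchanges and ride-pooling platforms match agents who arrive over time and leave if they wait too long. An algorithm for such a market is usually judged by its long-run loss, the fraction of agents who leave unmatched. Akbarpour, Li and Oveis Gharan (2020) bounded this loss in a homogeneous market for the *Greedy Algorithm*, which acts when an agent arrives, and for the *Patient Algorithm*, which acts when an agent is about to leave. With many types, a direct analysis of the Markov chain becomes difficult.

Dai and He (2023) replace the chain by the ODE given by its drift and read the loss from an equilibrium. They treat pairwise matching with one easy-to-match type and several symmetric hard-to-match types. For symmetric initial pools, they reduce the ODE to the plane and apply the Poincaré–Bendixson theorem. They close by asking for energy functions that connect the ODE to the discrete market.

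The method rests on three premises: the ODE settles down, its limit does not depend on the initial pool, and the stochastic market follows it over long horizons. A planar argument cannot establish these for general networks. Nor does it cover exchanges among three agents, which matter in both motivating applications (see Roth, Sönmez and Ünver, 2007, for kidney exchange).

We prove that all three premises hold for every pairwise market and that all three can fail once triples are allowed. We also find the largest possible effect of the initial pool on the matching rate. The failures need no strategic behavior and no priorities, and all agents in our examples have the same patience distribution.

### 1.1 Contributions and Outline

- **Pairs.** For any number of types and any priority rule, $\ell_1$ distance is an energy function for both ODEs. The equilibrium is unique and globally attracting. A market of size $m$ stays within $O(m^{-1/2})$ of the ODE in expectation at all times (Theorem 2).
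- **A bound for every exchange size.** With exchanges of at most $k$ agents, changing the initial pool changes the number of matched agents by at most a factor $k-1$, up to a term independent of the horizon. The same factor bounds the long-run error of the ODE (Theorem 3).
- **Universality for triples.** Every $C^1$ vector field on a ball is approximated by the Greedy ODE, and by the Patient ODE, on an attracting invariant manifold of some network with $k=3$ (Theorem 4). Multiple equilibria, cycles and chaos all occur.
- **Sharpness.** The factor $k-1$ is approached by the Patient Algorithm for every $k\ge3$, and by the Greedy Algorithm for $k=3$. The two initial pools can be the empty pool and an arbitrarily small seed (Theorem 6).

Section 2 gives the model, Section 3 the results, and Section 4 two examples. Section 5 discusses earlier work and Section 6 concludes. All proofs are in the Appendix.

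## 2. A Model of Dynamic Exchange in Heterogeneous Networks

### 2.1 Heterogeneous Agents

There are $n$ types. Agents of type $i$ arrive in a Poisson process of rate $\lambda_i m$, where $\lambda_i>0$ and $m$ is the market size. Put $\Lambda=\sum_i\lambda_i$. Each agent becomes *critical* after an independent exponential time of mean one, and *perishes* unless she is matched by then.

Let $X_t\in\mathbb Z_+^n$ count the waiting agents by type. A market *started from* $x\in\mathbb R_+^n$ has $X_0=\lfloor mx\rfloor$. Throughout, $\|\cdot\|$ is the $\ell_1$ norm.

### 2.2 Compatibility

A *profile* is a multiset $e$ of types with $2\le |e|\le k$. It has a weight $\kappa_e\ge0$. Each set of agents with profile $e$ is compatible with probability $\kappa_e m^{1-|e|}$, independently of all other sets. We take $m$ large enough for these to be probabilities. Under this scaling an agent belongs to a bounded expected number of compatible sets in the pool.

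An *exchange* matches the members of a compatible set, who then leave. A *network* is a choice of types, rates and weights. The network of Dai and He has $k=2$ and weight $d$ on the profiles $\{0,0\}$, $\{0,j\}$ and $\{j,j\}$.

### 2.3 Goal

The loss over a horizon $T$, for the market started from $x$, is
$$
L^m_T(x)=\frac{\mathbb E[\text{number of agents who perish by time }T]}{\Lambda mT}.
$$
For the algorithms below, the *stationary loss* $L^m=\lim_{T\to\infty}L_T^m(x)$ exists and does not depend on $x$. We call one minus a loss a *matching rate*. Our goal is to determine what the ODE says about these quantities.

### 2.4 Greedy and Patient Algorithms

An agent *decides* on arrival under the Greedy Algorithm, and on becoming critical under the Patient Algorithm. The planner then lists the compatible sets formed by the deciding agent and waiting agents. It executes one of highest score, breaking ties uniformly. If the list is empty, the agent joins the pool under Greedy and perishes under Patient. Members of the initial pool make no decisions under Greedy.

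A score depends on the deciding type $i$ and the multiset $J$ of partner types. The table of scores may be drawn independently at each decision from a fixed distribution. We call this a *priority rule*. The *uniform rule* gives all sets the same score.

Write $J_j$ for the multiplicity of $j$ in $J$, and define the *intensities*
$$
h_{i,J}(x)=\kappa_{\{i\}+J}\prod_j\frac{x_j^{J_j}}{J_j!},\qquad h_i=\sum_Jh_{i,J}.
$$
Let $h^>_{i,J}$ be the sum of $h_{i,J'}$ over those $J'$ that score higher than $J$. Let $h^=_{i,J}$ be the sum over those with the same score, including $J$. With $\varphi(h)=(1-e^{-h})/h$ and $\varphi(0)=1$, set
$$
\pi_{i,J}=\mathbb E\big[e^{-h^>_{i,J}}\varphi(h^=_{i,J})\big]\,h_{i,J},\tag{1}
$$
where the expectation is over the score table. Under the uniform rule, $\pi_{i,J}=\varphi(h_i)h_{i,J}$. The two ODEs and their perishing rates $\ell$ are
$$
\text{Greedy:}\qquad \dot x_j=\lambda_je^{-h_j}-x_j-\sum_{i,J}\lambda_iJ_j\pi_{i,J},\qquad \ell(x)=\sum_jx_j,\tag{2}
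$$
$$
\text{Patient:}\qquad \dot x_j=\lambda_j-x_j-\sum_{i,J}x_iJ_j\pi_{i,J},\qquad \ell(x)=\sum_jx_je^{-h_j}.\tag{3}
$$
Every box $[0,K]^n$ with $K\ge\max_j\lambda_j$ is forward invariant. Let $\Psi_t$ denote the flow. The loss predicted by the ODE is
$$
L_T(x)=\frac1{\Lambda T}\int_0^T\ell(\Psi_tx)\,dt .
$$
Over a fixed horizon this prediction is always correct, by a standard argument.

**Proposition 1.** *The process $X$ is a Markov chain with a unique stationary law. Fix $T$ and a bounded set containing $X_0/m$. There are $C,c>0$ such that, for $0<\theta\le1$ and $s\le T$,*
$$
\mathbb P\Big(\sup_{t\le T}\big\|X_t/m-\Psi_t(X_0/m)\big\|>\theta\Big)\le Ce^{-cm\theta^2},\qquad
\mathbb E\big\|X_s/m-\Psi_s(X_0/m)\big\|\le \frac{C}{\sqrt m}.
$$
*Moreover, $L_T^m(x)\to L_T(x)$ as $m\to\infty$.*

## 3. Main Results

A *sink* means an equilibrium at which every eigenvalue of the Jacobian has negative real part.

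### 3.1 Analysis of Pairwise Exchange

**Theorem 2.** *Let $k=2$, with any network and priority rule, and let $K\ge\max_j\lambda_j$. Put $\gamma=1$ for Greedy and $\gamma=\min_je^{-h_j(K,\dots,K)}$ for Patient. Then*
$$
\|\Psi_tx-\Psi_tx'\|\le e^{-\gamma t}\|x-x'\|\qquad\text{for all }x,x'\in[0,K]^n.
$$
*Hence the ODE has a unique equilibrium $x^*$, which attracts every initial state. For each initial state $x$ there is a constant $C$, independent of $m$, such that*
$$
\sup_{t\ge0}\mathbb E\|X_t/m-\Psi_tx\|\le \frac C{\sqrt m},\qquad \sup_{T>0}|L_T^m(x)-L_T(x)|\le \frac C{\sqrt m}.
$$

Thus $L^m_T(x)\to\ell(x^*)/\Lambda$ however $m$ and $T$ tend to infinity. The reason is that one extra agent can displace only one other agent, so a discrepancy between two pools never multiplies.

### 3.2 Comparison of Initial Pools

With triples a discrepancy can multiply. Its effect on the number of matches is still limited.

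**Theorem 3.** *Consider either algorithm, any priority rule and any $k\ge2$.*

*(a) Two markets with initial pools $X_0,X_0'$ can be coupled so that the numbers $N_T,N_T'$ of agents matched by time $T$ satisfy, almost surely and for all $T$,*
$$
N_T\le(k-1)N_T'+k\|X_0-X_0'\|,\tag{4}
$$
*and likewise with the two markets interchanged.*

*(b) With $\Delta=2k(1+\|x\|/\Lambda)/T$,*
$$
1-L_T^m(x)\le(k-1)(1-L^m)+\Delta,\qquad 1-L^m\le(k-1)\big(1-L^m_T(x)\big)+\Delta .
$$

*(c) Let $L$ be a limit point of $L_T(x)$ as $T\to\infty$. Let $L'$ be a limit point of $L_T(x')$ as $T\to\infty$, or of $L^m$ as $m\to\infty$. Then*
$$
\frac{1-L}{k-1}\le 1-L'\le(k-1)(1-L).
$$

These bounds do not depend on the number of types or on the weights, and they do not require the ODE to converge. For $k=2$, part (b) gives $|L_T^m(0)-L^m|\le4/T$ in every market of every size.

### 3.3 Analysis of Three-Way Exchange

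**Theorem 4.** *Let $F$ be a $C^1$ vector field near a closed ball $Q\subset\mathbb R^q$, and let $\eta>0$. For either algorithm with the uniform rule, there are a network with $k=3$, a constant $\tau>0$, an affine map $\Pi:\mathbb R^n\to\mathbb R^q$ and a $C^2$ map $S:Q\to(0,\infty)^n$ with $\Pi\circ S=\mathrm{id}$, such that:*

- *the manifold $S(Q)$ is locally invariant, and nearby solutions approach solutions on it exponentially fast for as long as they remain over $Q$;*
- *on $S(Q)$, the coordinate $\xi=\Pi x$ satisfies $\tau\dot\xi=\widetilde F(\xi)$, where $\|\widetilde F-F\|_{C^1(Q)}<\eta$.*

Up to scaling and translation, each coordinate of $\xi$ is the pool size of one type under Greedy, and the difference of two pool sizes under Patient.

Hyperbolic attractors persist under $C^1$-small perturbations (Katok and Hasselblatt, 1995). We may take $F$ to have many sinks, a hyperbolic attracting cycle, or an attracting embedded copy of a transitive Anosov flow. This gives the following.

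**Corollary 5.** *With $k=3$ and the uniform rule, each of the ODEs (2) and (3) can have arbitrarily many sinks, an attracting periodic orbit, or an attractor of positive topological entropy.*

### 3.4 Evaluation of the Worst Case

**Theorem 6.** *Consider the Patient Algorithm with any $k\ge3$, or the Greedy Algorithm with $k=3$, under the uniform rule. For every $\eta>0$ there are a network and a state $x^0$ with $\|x^0\|\le\eta\Lambda$ such that the solutions from $0$ and from $x^0$ converge to sinks $x^-$ and $x^+$ with*
$$
\frac{\ell(x^-)}\Lambda\ge\frac{k-2}{k-1}-\eta,\qquad \frac{\ell(x^+)}\Lambda\le\eta .
$$
*There is also $c>0$ such that, whenever $T_m\to\infty$ and $T_m\le e^{cm}$,*
$$
L^m_{T_m}(0)\to\ell(x^-)/\Lambda,\qquad L^m_{T_m}(x^0)\to\ell(x^+)/\Lambda .
$$

We make two remarks. First, the matching rates are close to $1/(k-1)$ and $1$, so the factor in (4) cannot be lowered. In a pairwise market, a seed of $D$ agents changes the expected number of matched agents by at most $2D$ over any horizon. With triples, a small seed can nearly double the matching rate for an exponentially long time.

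Second, $L^m$ does not depend on the seed. It therefore differs from one of the two ODE predictions by at least $\frac{k-2}{2(k-1)}-\eta$, and the limits in $m$ and $T$ cannot in general be interchanged.

The construction joins a bistable switch, built as in Theorem 4, to a long *ladder*. Put $\nu=k-2$. Stage $s$ of the ladder has five types $u_s,v_s,g_s,b_s,c_s$, with arrival rates $1,1,\nu,\nu,\nu(\nu+1)$. Their sum is $k(k-1)$. The main profiles, with exponents denoting multiplicities, are
$$
\mathsf G_s=\{u_s,v_s,g_s^{\nu}\},\qquad \mathsf B_s=\{v_s,u_{s+1},b_s^{\nu}\},\qquad \mathsf H_s=\{b_s,c_s^{\nu+1}\}.\tag{5}
$$
Suppose the switch removes type $u_1$ at rate $r\in(0,1)$, and all remaining agents of types $u_s,v_s,b_s$ leave through (5). Flow balance then gives the rates $1-r$, $r$ and $\nu(1-r)$ to the three profiles at every stage. The resulting loss is $r(k-2)/(k-1)$, so one switch controls a ladder of any length. The proof shows that the algorithms produce these flows.

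## 4. Examples

### 4.1 Easy-to-Match and Hard-to-Match Agents

Giving priority to hard-to-match partners is a priority rule in our sense. This holds whether ties are broken uniformly among agents or among compatible types, the latter by drawing a random order of the hard types. So Theorem 2 applies to the network of Dai and He at every density $d$. Their symmetric equilibrium is the only one, it attracts asymmetric initial pools, and its loss is the limit of the stochastic loss. Uniqueness and the approximation also hold when the hard types have unequal rates.

### 4.2 A Two-Type Market with Triples

With priorities, instability needs only two types. Give both the arrival rate $\lambda$, and give the profiles $\{1,1,2\}$ and $\{1,2,2\}$ the weight $d$. Let a critical agent prefer two partners of the other type. As $d\to\infty$, the Patient field converges in $C^1$, on compact subsets of the open quadrant, to
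$$
\dot x_1=\lambda-x_1-2x_2,\qquad \dot x_2=\lambda-x_2-2x_1 .
$$
The eigenvalues are $-3$ along $(1,1)$ and $+1$ along $(1,-1)$. For large $d$, the symmetric equilibrium near $(\lambda/3,\lambda/3)$ is therefore a saddle. An analysis restricted to symmetric pools would report it as stable.

## 5. Related Works

**Sparse dynamic matching.** Steady states have been analyzed for homogeneous markets (Akbarpour et al., 2020; Anderson et al., 2017), for bipartite markets (Kakimura and Zhu, 2021), and for markets with one easy and one hard type (Ashlagi et al., 2019, 2023). Equations (2) and (3) extend the large-market form of the equations of Dai and He (2023). Proposition 1 is an instance of the theory of Kurtz (1970).

**Matching queues.** For pairwise queues in which types determine compatibility, Moyal and Perry (2017) and Moyal, Bušić and Mairesse (2023) showed that priority and random greedy policies do not increase $\ell_1$ distance. Theorem 2 carries that idea to sparse markets with departures and to the Patient Algorithm. Work on hypergraph matching has studied whether queues remain stable (Rahme and Moyal, 2021; Mathieu, 2026; Nguyen and Bušić, 2026). Our chains are always positive recurrent, and we study their large-market dynamics. The proof of Theorem 3 counts edges in an intersection graph, as is usual in set packing (Hurkens and Schrijver, 1989). We know of no earlier version of (4) for $k\ge3$.

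**Complex mean-field dynamics.** Multiple equilibria and oscillations are known in other stochastic networks (Antunes et al., 2008; Rybko et al., 2009). Benaïm and Le Boudec (2008) explain why a fixed point need not describe the stationary regime. Realizing arbitrary dynamics inside a restricted model class goes back to Smale (1976), and Poláčik (1995) does so on invariant manifolds. Anagnostides et al. (2026) simulate nonlinear systems by autobidding dynamics. We follow this tradition, and use the ridge-function argument of Leshno et al. (1993). The difficulty specific to our setting is that exchanges can only remove agents, and the algorithm fixes how they are chosen.

## 6. Conclusion and Discussion

For pairwise exchange, solving the equilibrium equations is a valid way to evaluate the Greedy and Patient Algorithms on any network. For three-way exchange, a stable equilibrium or a long simulation may describe only one of several regimes. Their matching rates can differ by a factor arbitrarily close to two, and never by more.

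Several questions remain. We have not found the sharp factor for Greedy when $k\ge4$. We also do not identify the stationary law in Theorem 6, so sharpness is proved for the comparison of initial pools and not for the comparison with $L^m$. Our networks have many types and widely separated weights, and it would be useful to know whether calibrated markets behave similarly. Finally, we take different sets to be compatible independently, whereas overlapping cycles in a donor–patient graph are dependent. The proof of (4) does not use this independence, but the ODEs do.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

Under Greedy, a set is examined only when its last member arrives. Under Patient, an examined set contains an agent who leaves immediately. So no set is examined twice, and its compatibility can be sampled when it is examined. Since lifetimes are exponential, $X$ is Markov.

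The coordinate $X_t(j)$ is at most the number of type-$j$ agents who have entered and are not yet critical. This number has law
$$
\mathrm{Bin}\big(X_0(j),e^{-t}\big)+\mathrm{Poisson}\big(\lambda_jm(1-e^{-t})\big).\tag{6}
$$
The dominating infinite-server queue empties in finite mean time. Hence $X$ has a unique stationary law, under which $\mathbb E\|X\|\le\Lambda m$.

At a decision, the numbers of compatible sets with different partner multisets $J$ are independent binomials. For bounded $X/m$, they are within total variation distance $O(1/m)$ of independent Poisson variables with means $h_{i,J}(X/m)$. For these Poisson variables, the probability of choosing $J$ is (1).

Thus, on bounded sets, $X/m$ makes jumps of size $O(1/m)$ at rate $O(m)$, and its drift is the smooth field (2) or (3) plus $O(1/m)$. The tail bound is the exponential martingale and Gronwall estimate for such chains (Darling and Norris, 2008, Section 4). Integrating it gives the bound in expectation, with deviations above one handled by (6) and Cauchy–Schwarz.

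Finally, the perishing intensity is $m\ell(X/m)+O(1)$ on bounded sets and is always at most $\|X\|$. This gives convergence of the loss. ∎

### A.2 Proof of Theorem 2

**Part 1: Partners are substitutes.** Write $\pi_{ij}$ for $\pi_{i,\{j\}}$, and $\pi_{i\varnothing}=e^{-h_i}$. The function $\varphi$ is decreasing. For $a\ge0$, the function
$$h\,\varphi(h+a)=\frac h{h+a}\big(1-e^{-h-a}\big)$$
is increasing in $h$. By (1), raising $x_l$ weakly raises $\pi_{il}$ and weakly lowers the probability of every other outcome. These probabilities sum to one, so
$$
\partial_l\pi_{il}\ \ge\ \sum_{j\ne l}|\partial_l\pi_{ij}|+|\partial_l\pi_{i\varnothing}|.\tag{7}
$$
Here equality holds. The inequality remains true if the deciding agent also has outside options of constant intensity, as she will in Lemma 9.

**Part 2: Contraction.** For $z\in\mathbb R^n$ let $\Gamma_l(z)=z_l+\sum_{j\ne l}|z_j|$, a sublinear function. Let $\mathbf e_j$ be the unit vectors. Column $l$ of the Greedy Jacobian is
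$$
-\mathbf e_l+\sum_i\lambda_i\Big[(\partial_l\pi_{i\varnothing})\mathbf e_i-\sum_j(\partial_l\pi_{ij})\mathbf e_j\Big].\tag{8}
$$
By (7), each bracket has $\Gamma_l\le0$, so the column has $\Gamma_l\le-1$. Column $l$ of the Patient Jacobian is
$$
-\mathbf e_l-\sum_j\pi_{lj}\mathbf e_j-\sum_ix_i\sum_j(\partial_l\pi_{ij})\mathbf e_j .
$$
It has $\Gamma_l\le-1+(1-e^{-h_l})\le-\gamma$ on the box.

The difference $z$ of two solutions satisfies $\dot z=\bar Az$, where $\bar A$ averages the Jacobian over the segment joining them. The right derivative of $\|z\|$ is at most $\sum_l|z_l|\Gamma_l(\bar A\mathbf e_l)\le-\gamma\|z\|$. This proves the contraction. The maps $\Psi_t$, $t>0$, are commuting contractions of the box, so they share a unique fixed point. Since $K$ can be arbitrarily large, this point attracts the whole orthant.

**Part 3: Uniform approximation.** Take $K>\max_j\max(\lambda_j,x_j)$. By (6), $X_t/m$ lies outside $[0,K]^n$ with probability at most $Ce^{-cm}$ and has bounded second moments, uniformly in $t$.

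Put $d_t=\mathbb E\|X_t/m-\Psi_tx\|$. Restart the ODE from $X_t/m$, and apply Proposition 1 and Part 2. This gives
$$
d_{t+s}\le e^{-\gamma s}d_t+Cm^{-1/2}\qquad(0\le s\le1).
$$
As $d_0\le n/m$, iteration yields $\sup_td_t=O(m^{-1/2})$. The expected perishing intensity divided by $m$ is then $\ell(\Psi_tx)+O(m^{-1/2})$, uniformly in $t$. Averaging over $[0,T]$ finishes the proof. ∎

### A.3 Proof of Theorem 3

**Part 1: The coupling.** Let the initial pools share as many agents as possible. Call the other $D=\|X_0-X_0'\|$ initial agents *exceptional*. Use the same arrivals, critical times and compatible sets in both markets. Each agent ranks the sets containing her by score and then by independent continuous marks. She uses the same ranking in both markets.

Let $\mathcal M,\mathcal M'$ be the families of exchanges executed by time $T$. Form a bipartite multigraph on $\mathcal M\setminus\mathcal M'$ and $\mathcal M'\setminus\mathcal M$. It has one edge for each agent who belongs to an exchange on both sides.

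**Part 2: There are at most $D$ components.** Suppose that some component involves no exceptional agent. Let $e$ be its earliest exchange, executed at time $t$ at the decision of agent $a$. If the component has two exchanges at time $t$, let $e$ be the one that $a$ ranks higher. By symmetry, assume $e\in\mathcal M\setminus\mathcal M'$.

Any exchange of $\mathcal M'$ that meets $e$ is outside $\mathcal M$, because the members of $\mathcal M$ are disjoint. It therefore lies in the same component. So no member of $e$ was matched in the second market before $t$. All members of $e$ belong to that market, have arrived by $t$, and were not critical before $t$.

Hence $e$ is available when $a$ decides in the second market. She does not choose it, so she chooses a higher-ranked exchange. That exchange meets $e$ and lies in the component, contrary to the choice of $e$.

Every component thus involves an exceptional agent. Each such agent belongs to one market only, and so to at most one exchange. This proves the claim.

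**Part 3: Counting.** Let $N$ and $N'$ be the numbers of agents covered by $\mathcal M\setminus\mathcal M'$ and by $\mathcal M'\setminus\mathcal M$. The multigraph has at most $N'$ edges. Its number of edges is also at least its number of vertices minus its number of components. Therefore
$$
N'\ \ge\ |\mathcal M\setminus\mathcal M'|+|\mathcal M'\setminus\mathcal M|-D\ \ge\ \frac{N+N'}k-D .
$$
So $N\le(k-1)N'+kD$. Adding the agents in common exchanges proves (a).

**Part 4: Losses.** Conservation of agents gives
$$
\mathbb EN_T=\Lambda mT\big(1-L_T^m(x)\big)+\|X_0\|-\mathbb E\|X_T\| .
$$
By (6), the last two terms together have absolute value at most $(\|x\|+\Lambda)m$. Draw $X_0'$ from the stationary law. Then $\mathbb EN_T'=\Lambda mT(1-L^m)$ and $\mathbb ED\le(\|x\|+\Lambda)m$. Taking expectations in (a) gives (b).

For (c), let $m\to\infty$ in (b), using Proposition 1, and then let $T\to\infty$, along the relevant subsequences. The comparison of $x$ with $x'$ follows in the same way with $X_0'=\lfloor mx'\rfloor$. ∎

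### A.4 Proof of Theorem 4

We use the following published results on systems with two time scales.

**Lemma 7** (Fenichel, 1979; Hoppensteadt, 1966). *Consider a smooth system*
$$
\dot\xi=\varepsilon f(\xi,y,\varepsilon),\qquad \dot y=\Phi(\xi,y,\varepsilon).
$$
*For $\xi$ in an open set $U$, let $y^*(\xi)$ be a smooth family of sinks of the fast system $\dot y=\Phi(\xi,y,0)$. Call $f(\xi,y^*(\xi),0)$ the reduced field.*

*(a) Over any closed ball in $U$, for small $\varepsilon>0$, there is a locally invariant graph $y=y_\varepsilon(\xi)$ which tends to $y^*$ in $C^2$ as $\varepsilon\to0$. A neighborhood of the graph is foliated by exponentially contracting stable fibers.*

*(b) Suppose the fast orbit from $(\xi_0,y_0)$ converges to $y^*(\xi_0)$, and the reduced orbit from $\xi_0$ converges in $U$ to a sink $\xi^*$. For small $\varepsilon$, the full orbit from $(\xi_0,y_0)$ converges to a sink, which tends to $(\xi^*,y^*(\xi^*))$. The full orbit stays within $o(1)$ of the union of the two limiting orbits.*

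We also use *regular perturbation*: under a $C^1$-small change of a vector field, a sink moves only slightly and keeps any given compact subset of its basin.

After a translation, assume $Q\subset(0,\infty)^q$. Part 1 describes flows that would produce $F$. Parts 2 and 3 show that the two algorithms generate these flows. All unlisted profiles have weight zero.

#### Part 1: Relays

For Greedy put $\sigma(h)=e^{-h}$. For Patient let $\sigma(h)\in(0,1]$ solve $\sigma=e^{-h\sigma}$. Near zero, the latter function is $\sum_{i\ge0}(-1)^i(i+1)^{i-1}h^i/i!$. In both cases $\sigma$ is smooth on $[0,\infty)$, decreases from $1$ to $0$, and has no vanishing derivative at $0$.

The vector $\xi$ will describe the pools of $q$ *state types*. A *relay* has a vector $w\in\mathbb R_+^q$ and new types $a_0,\dots,a_R$ with arrival rates $\mu_s=(s+1)\mu$. For $0\le s<R$, *link* $s$ matches an $a_s$ with an $a_{s+1}$. A link may also take a third agent of a specified type, its *passenger*.

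The intended flows are as follows. A fraction $1-\sigma(w\cdot\xi)$ of the $a_0$ agents leave in *head* exchanges. Each of these uses one state agent, of type $j$ with probability $w_j\xi_j/(w\cdot\xi)$. All other agents of types $a_0,\dots,a_{R-1}$ leave through links. The link rates are then $r_0=\mu\sigma(w\cdot\xi)$ and $r_s=\mu_s-r_{s-1}$, that is,
$$
r_s=\mu\big[\alpha_s+(-1)^s\sigma(w\cdot\xi)\big],\qquad \alpha_{2i}=i,\quad\alpha_{2i+1}=i+2 .
$$
A family of relays thus removes state type $j$ at rate
$$
C_j(\xi)=\sum_{\text{relays}}\Big[\mu\,\frac{1-\sigma(w\cdot\xi)}{w\cdot\xi}\,w_j\xi_j+\sum_{s:\ \text{passenger }j}r_s\Big].\tag{9}
$$

**Lemma 8.** *Let $Q\subset\mathbb R_+^q$ be a closed ball, let $f:Q\to\mathbb R^q$ be $C^1$, and let $\eta>0$. There are finitely many relays and $\beta\in(0,\infty)^q$ with $\|\beta-C-f\|_{C^1(Q)}<\eta$.*

*Proof.* Forward difference quotients of $\sigma(w\cdot\xi)$ in $w$ at $w=0$ converge in $C^1(Q)$ to nonzero multiples of the monomials in $\xi$. So the functions $\sigma(w\cdot\xi)$ with $w\ge0$ span a dense subspace of $C^1(Q)$. Approximate each $-f_j$ by a nonempty finite sum of terms $t\,\sigma(w\cdot\xi)$ with $t\ne0$.

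For each term take a relay with $R=2N_0$ and $\mu=|t|/N_0$, where $N_0\ge2$. Give it passenger $j$ on its even links if $t>0$, and on its odd links if $t<0$. These links contribute $t\,\sigma(w\cdot\xi)$ plus a positive constant to $C_j$. Let $\beta_j$ be the sum of these constants. The head terms are $O(1/N_0)$ in $C^1(Q)$, so a large $N_0$ suffices. ∎

#### Part 2: Relays under the Greedy Algorithm

We allow slightly more general relays, for use in Theorem 6. The *slow* types are those outside all relays. They have pool vector $\xi$ and arrival rates $\beta$. A relay has any rates $0<\mu_0<\dots<\mu_R$ and the following profiles, where $\delta,\rho,\varepsilon>0$.

- Head profiles consist of $a_0$ and one or two slow types, with fixed weights. Their total intensity for an arriving $a_0$ is $h(\xi)$.
- Link $s$ has the pair $\{a_s,a_{s+1}\}$, of weight $\delta/(\varepsilon\rho^s)$. If it has a slow passenger $j$, it also has the triple $\{a_s,a_{s+1},j\}$, of weight $1/(\varepsilon\rho^s)$.
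- The pair $\{a_R,a_R\}$ has weight $1/(\varepsilon\rho^R)$.
- An optional *tail* profile consists of $a_R$ and two slow agents, with fixed weight. Its intensity for an arriving $a_R$ is $h'(\xi)$.

Write the pool of $a_s$ as $\varepsilon\rho^sy_s$.

**Lemma 9.** *Fix $\delta$ and a compact box of values $\xi\ge0$. For small $\rho>0$, equation (2) in the time $t/\varepsilon$ has the form in Lemma 7. Its fast system has a positive sink, smooth in $\xi$, which attracts every $y\ge0$. As $\rho\to0$, the reduced field converges in $C^1$ to $\beta-\xi$ minus the removals caused by the following flows.*

1. *Each head profile runs at rate $\mu_0\varphi(h)$ times its intensity.*
2. *The links run at rates $r_0=\mu_0e^{-h}$ and $r_s=\mu_s-r_{s-1}$. A passenger $j$ of link $s$ is removed at rate $r_s\xi_j/(\delta+\xi_j)$.*
3. *The tail runs at a rate $H$ which, for fixed $r_{R-1}$, is nondecreasing in $h'$, vanishes at $h'=0$, and satisfies*
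$$0\le\mu_R-r_{R-1}-H\le2\mu_Re^{-h'}.\tag{10}$$

*Proof.* Put $\omega_s=\delta+\xi_j$ if link $s$ has passenger $j$, and $\omega_s=\delta$ otherwise. Put $\omega_R=1$ and $z_s=\omega_sy_s$. The total intensities seen by arrivals of types $a_0$, $a_s$ with $0<s<R$, and $a_R$ are respectively
$$
h+\rho\omega_0y_1,\qquad z_{s-1}+\rho\omega_sy_{s+1},\qquad \zeta:=z_{R-1}+z_R+h'.
$$
A slow arrival sees intensity $O(\varepsilon)$, and relay agents perish at rate $O(\varepsilon)$. So
$$\varepsilon\rho^s\dot y_s=\Phi_s(\xi,y,\rho)+O(\varepsilon),$$
where $\Phi_s$ is the net inflow to the pool of $a_s$ caused by relay arrivals. All terms are smooth in $(\xi,y,\rho,\varepsilon)$. For frozen $\xi$, different relays do not interact.

*The equilibrium.* At $\rho=0$ the link rates are
$$
r_s=\mu_{s+1}(1-e^{-z_s})\quad(s<R-1),\qquad r_{R-1}=\mu_Rz_{R-1}\varphi(\zeta),
$$
and
$$
\Phi_0=\mu_0e^{-h}-r_0,\qquad\Phi_s=\mu_s-r_{s-1}-r_s\quad(0<s<R),\qquad\Phi_R=\mu_R\big[e^{-\zeta}-z_R\varphi(\zeta)\big].
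$$
The equations $\Phi_0=\dots=\Phi_{R-1}=0$ give the rates in item 2. By induction, $0<r_s\le\mu_s<\mu_{s+1}$. This determines $z_s>0$ for $s<R-1$.

The last two unknowns must satisfy $z_{R-1}=r_{R-1}/(\mu_R\varphi(\zeta))$ and $z_R=e^{-\zeta}/\varphi(\zeta)$. Substituting in the definition of $\zeta$ gives
$$
1-2e^{-\zeta}-h'\varphi(\zeta)=r_{R-1}/\mu_R.\tag{11}
$$
The left side has positive derivative in $\zeta$ and increases from $-1-h'$ to $1$. So (11) has a unique solution, which is smooth in the data and increasing in $h'$. The tail rate is
$$H=\mu_Rh'\varphi(\zeta)=\mu_R-r_{R-1}-2\mu_Re^{-\zeta}.$$
Since $\zeta\ge h'$, item 3 follows.

The same steps solve $\Phi=\theta$ smoothly for all small vectors $\theta$. Hence $D_y\Phi$ is invertible at the equilibrium. By the implicit function theorem, a positive equilibrium with invertible Jacobian persists for small $\rho$, smoothly in $(\xi,\rho)$. This gives the stated $C^1$ limit of the flows.

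*Stability.* Fix a small $\rho>0$ and freeze $\xi$. In the variables $\rho^sy_s$, the fast system is a *pairwise* Greedy ODE with constant outside options and no perishing. By (7) and (8), each column $l$ of its Jacobian has $\Gamma_l\le0$. The Gershgorin discs therefore lie in the closed left half-plane and can meet the imaginary axis only at $0$. The Jacobian at the equilibrium is invertible, so the equilibrium is a sink.

As in Section A.2, the fast flow does not increase $\ell_1$ distance in these variables. The basin of the sink is relatively open in the orthant. It is also closed: an orbit starting close enough to a point of the basin remains close to that point's orbit, and so enters a ball contained in the basin. The orthant is connected, so the basin is all of it. ∎

To prove Theorem 4 for Greedy, apply Lemma 8 to $f(\xi)=F(\xi)+\xi$. Build its relays with head profiles $\{a_0,j\}$ of weight $w_j$ and no tails. On $Q$, the factors $\xi_j/(\delta+\xi_j)$ tend to $1$ in $C^1$ as $\delta\to0$. Choose $\delta$ and then $\rho$ small. By Lemma 9 the reduced field is $C^1$-close to $\beta-\xi-C$, and hence to $F$. Finally choose $\varepsilon$ small and apply Lemma 7(a). Here $\tau=1$.

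#### Part 3: Relays under the Patient Algorithm

Choose $A$ larger than every coordinate of every point of $Q$. Represent state type $j$ by a *large* type $P_j$ with arrival rate $A/\varepsilon+\beta_j$. Add a second large type $P_j'$ with arrival rate $A/\varepsilon$. Write their pools as $p_j/\varepsilon$ and $p_j'/\varepsilon$.

Each profile has a base weight, equal to $1$ unless stated, and a nonnegative integer *level*. For a large parameter $W$, its weight is
$$
(\text{base weight})\cdot\varepsilon^{\,\text{number of large members}}\cdot W^{\text{level}}.
$$
Each relay gets one extra type $o$, of arrival rate $\mu$. The profiles are:

- the heads $\{o,a_0,P_j\}$, of level $0$ and base weight $w_j/\mu$;
- link $s$, of level $s+1$, which consists of $a_s$, $a_{s+1}$ and its passenger if it has one;
- the pair $\{a_R,a_R\}$, of level $R+1$;
- the pairs $\{P_j,P_j'\}$, of a level above all others.

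Every type that belongs to a profile of positive level has a unique profile of highest level. Define the *ideal system* by letting critical agents of these types always use that profile. Other types still follow (3).

On a compact set of positive scaled pools, the intensity of a type's highest profile exceeds each of its other intensities by a factor of order at least $W$. It is itself of order at least $\varepsilon W$. The formula $\pi_{i,J}=(1-e^{-h_i})h_{i,J}/h_i$ then gives two facts.

**(I)** For fixed $\varepsilon$, the field (3) converges to the ideal field as $W\to\infty$, in $C^1$ on compact subsets of the open orthant. The perishing rates converge as well.

**(II)** For $W=\varepsilon^{-2}$, each choice probability differs from its ideal value by $\varepsilon^2$ times a function smooth up to $\varepsilon=0$. Critical rates are $O(1/\varepsilon)$. So each exchange rate differs from its ideal value by $\varepsilon$ times a smooth function.

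Write the pools of $o$ and $a_s$ as $\mu\iota$ and $\mu y_s$. The ideal system is
$$
\begin{aligned}
&\dot p_j=A-p_j-p_j'+\varepsilon(\beta_j-\widehat C_j),&&\dot p_j'=A-p_j-p_j',\\
&\dot\iota=1-\iota,&&\dot y_0=1-y_0-\iota\big(1-e^{-y_0\,w\cdot p}\big),\\
&\dot y_s=s+1-y_s-y_{s-1}\quad(0<s<R),\qquad&&\dot y_R=R+1-2y_R-y_{R-1},
\end{aligned}\tag{12}
$$
where
$$\widehat C_j=\sum_{\text{relays}}\mu\Big[\iota\,\varphi(y_0\,w\cdot p)\,y_0w_jp_j+\sum_{s:\ \text{passenger }P_j}y_s\Big].$$

The slow variables are $\xi_j=(A+p_j-p_j')/2$, which satisfy $\dot\xi_j=\frac\varepsilon2(\beta_j-\widehat C_j)$. The fast variables are the sums $p_j+p_j'$, followed by $\iota,y_0,\dots,y_R$ for each relay. In this order the fast system is triangular, with diagonal derivatives at most $-1$. Its sink has
$$p=\xi,\qquad p_j'=A-\xi_j,\qquad \iota=1,\qquad y_0=\sigma(w\cdot\xi),\qquad \mu y_s=r_s\quad(s<R),$$
and all its coordinates are positive. At this sink $\widehat C=C$, so the reduced field is $(\beta-C)/2$.

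Apply Lemma 8 with $f=F$, and set $W=\varepsilon^{-2}$. By (II), the true system has the same fast system and reduced field as (12). Lemma 7(a) proves the theorem, with $\tau=2/\varepsilon$. ∎

### A.5 Proof of Theorem 6

We use two elementary observations.

First, consider a *cascade*: a smooth system with bounded solutions, in which each block of variables depends only on itself and on earlier blocks. Suppose the first block converges to a sink. Suppose each later block is, from some time on, a uniform contraction in its own variables. A uniform contraction with convergent input converges, and the Jacobian is block triangular. So the whole system converges to a sink.

Second, consider a block
$$
\dot z_i=f_i(z_i)-\theta_iG(z_1,z_2),\qquad i=1,2,\tag{13}
$$
with $f_i'\le-1$, $\theta_i>0$, and $G$ nondecreasing in both variables. In the coordinates $z_i/\theta_i$, each column of its Jacobian has $\Gamma_l\le-1$. So the block is a uniform contraction.

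#### Part 1: The switch

Take one state type, a large number $Z$, and
$$
F(\xi)=-(\xi-1)(\xi-Z+1)(\xi-Z),\qquad 0\le\xi\le Z+1 .
$$
This field has sinks at $1$ and $Z$, and the sink at $1$ attracts $[0,Z-1)$.

Add an *output relay* with $\mu=1$, $R=1$ and $w=Z^{-1/2}$. The passenger of its link is the first ladder type $u_1$. Its head removes the state type at rate $1-\sigma(w\xi)$. Use Lemma 8 on $[0,Z+1]$ to choose further relays so that, with this removal included in $C$, the field $\beta-\xi-C$ for Greedy, or $\beta-C$ for Patient, is $C^1$-close to $F$.

At the two sinks, the output link has rate $r=\sigma(w\xi)\in(0,1)$. For large $Z$, this rate is as close as we wish to $1$ at the lower sink and to $0$ at the upper sink. We call all types introduced so far the *switch*. Their arrival rates will not depend on the length of the ladder.

Attach $N$ stages of the ladder (5), omitting $u_{N+1}$ from $\mathsf B_N$. Let $M$ be a large parameter. We denote the pool of a ladder type by the name of that type.

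#### Part 2: The Greedy ladder

Here $k=3$. Raise the arrival rate of each $b_s$ to $1+1/M$. Let $u_s,g_s,c_s$ be slow, and make $(v_s,b_s)$ a relay of length one as in Lemma 9. Its head is $\mathsf G_s$, with intensity $Mu_sg_s$. Its link has passenger $u_{s+1}$ for $s<N$. Its tail is $\mathsf H_s$, with intensity $Mc_s^2$. Set $\delta=M^{-2}$ for all relays.

Consider the reduced system in the limit $\rho\to0$. The equation for the switch variable $\xi$ is autonomous. On $[1/2,Z+1]$ its field tends to $\beta-\xi-C$ in $C^1$ as $M\to\infty$. On $[0,1/2]$ the field is at least $\beta-\xi-C>0$, because the factors $\xi/(\delta+\xi)$ only reduce removals. So for large $M$, the orbit from $0$ converges to the lower sink and the orbit from $Z$ converges to the upper sink.

Put $B_0=\sigma(w\xi)$ and $B_s=e^{-Mu_sg_s}$, and let $H_s$ be the tail rate. The ladder equations are
$$
\dot u_s=1-u_s-B_{s-1}\frac{u_s}{\delta+u_s}-(1-B_s),\qquad
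\dot g_s=1-g_s-(1-B_s),\qquad
\dot c_s=2-c_s-2H_s .
$$
The block $(u_s,g_s)$ has the form (13). The equation for $c_s$ is contracting by item 3 of Lemma 9. Hence the cascade converges to a sink from each of the two initial values of $\xi$, with all other pools initially empty.

We compute these sinks as $M\to\infty$, by induction on $s$. Suppose $B_{s-1}\to r\in(0,1)$. At equilibrium,
$$
g_s=B_s=u_s+B_{s-1}\frac{u_s}{\delta+u_s},\qquad Mu_sg_s=\log(1/g_s).
$$
Since $g_s\ge u_s$, we have $Mu_s^2\le\log(1/u_s)$, so $u_s\to0$. Then $\limsup g_s\le r<1$, so $Mu_s$ is bounded away from zero. Thus $u_s/\delta\to\infty$ and $g_s=B_s\to r$. By (10),
$$
2B_s-2/M\ \le\ c_s\ \le\ 2B_s+8e^{-Mc_s^2},
$$
so $c_s\to2r$. The perishing rate of stage $s$ therefore tends to $3r=k(k-2)r$.

With $N$ and $M$ fixed, choose $\rho$ small and then $\varepsilon$ small. Regular perturbation, Lemma 9 and Lemma 7(b) transfer both sinks to the true ODE. They attract, respectively, the empty state and the state $x^0$ whose only nonzero coordinate is $\xi=Z$. The relay pools add $O(\varepsilon)$ to the perishing rate.

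#### Part 3: The Patient ladder

Take $A=Z+1$, and first consider the ideal switch (12), which does not depend on the ladder. The empty state has $\xi=A/2<Z-1$. Its fast orbit has $p=p'=\frac A2(1-e^{-2t})$ and converges to the fast sink.

By Lemma 7(b), we can fix $\varepsilon$ so that (12) has a lower and an upper sink, both positive, and the orbit from the empty state converges to the lower one. This orbit is positive for $t>0$. Indeed, $p$ and $p'$ increase initially and afterwards stay close to positive limiting orbits. Also $y_s<s+1$ at all times, which keeps every relay coordinate positive. This choice of $\varepsilon$ is independent of $N$ and $M$.

Give $\mathsf G_s$ and $\mathsf H_s$ level $0$, and give $\mathsf B_s$ level $1$. Add the pairs $\{u_s,u_s\}$ and $\{b_s,b_s\}$ at level $2$. In the ideal system, critical $v_s$ agents then use $\mathsf B_s$, while critical $u_s$ and $b_s$ agents use these pairs.

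Choose the base weights so that a critical $g_s$ sees intensity $Mu_sv_sg_s^{\nu-1}$ and a critical $c_s$ sees intensity $Mb_sc_s^{\nu}$. The rates of $\mathsf G_s$ and $\mathsf H_s$ are
$$
G_s=g_s\big(1-e^{-Mu_sv_sg_s^{\nu-1}}\big),\qquad H_s=c_s\big(1-e^{-Mb_sc_s^\nu}\big).
$$
Let $v_0$ denote the variable $y_0$ of the output relay. The ideal ladder equations are
$$
\begin{aligned}
&\dot u_s=1-v_{s-1}-2u_s-G_s,\qquad \dot v_s=1-v_s-G_s,\qquad \dot g_s=\nu-g_s-(\nu-1)G_s,\\
&\dot b_s=\nu(1-v_s)-2b_s-H_s,\qquad \dot c_s=\nu(\nu+1)-c_s-\nu H_s .
\end{aligned}
$$
The inequalities $v_s<1$ are preserved. Under them, each coordinate has positive derivative when it is zero, so solutions are positive for $t>0$.

The variable $\chi_s=g_s-(\nu-1)v_s$ satisfies $\dot\chi_s=1-\chi_s$, and so is eventually positive. Given $\chi_s>0$, the block $(u_s,v_s)$ has the form (13). Given $v_s$, so does $(b_s,c_s)$. The cascade therefore converges to a positive sink whenever the switch does.

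We again compute the sinks as $M\to\infty$. Suppose $v_{s-1}\to r\in(0,1)$. At equilibrium,
$$
G_s=1-v_s,\qquad v_s=v_{s-1}+2u_s,\qquad g_s=1+(\nu-1)v_s\ge1 .
$$
So $G_s/g_s\le1-v_{s-1}$, and $Mu_sv_sg_s^{\nu-1}$ stays bounded. As $v_s\ge v_{s-1}$, we get $u_s\to0$ and $v_s\to r$.

Similarly, $H_s\le\nu(1-v_s)$ and $c_s\ge\nu$, so $H_s/c_s\le1-v_s$. Hence $b_s\to0$ and $H_s\to\nu(1-r)$. Only types $g_s$ and $c_s$ perish in the ideal ladder, at total rate
$$
(g_s-G_s)+(c_s-H_s)=\nu(1-G_s)+(\nu+1)(\nu-H_s)\ \longrightarrow\ k(k-2)r .
$$

Let $x^0$ place the switch at its upper sink and give each ladder coordinate the value $1/N$, where $N\ge2$. Its norm does not depend on $N$ or $M$. Its ideal orbit stays in a compact subset of the open orthant. With $N$ and $M$ fixed, fact (I) and regular perturbation show that both sinks persist for large $W$, and that the upper one attracts $x^0$.

The empty state needs one more step, because (I) does not apply on the boundary. The ideal field is smooth at $0$ and equals the positive vector $\lambda$ there. The ideal orbit from $0$ is positive for $t>0$ and converges to the lower sink. By continuous dependence, every positive state close enough to $0$ also has a positive ideal orbit converging to that sink.

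For every $W$, equation (3) satisfies $\|\dot x-\lambda\|\le k\|x\|$. So its solution from $0$ satisfies $\|x(t_0)-\lambda t_0\|\le C't_0^2$ for small $t_0$, with $C'$ independent of $W$. For a small fixed $t_0$, this ball is a compact set of the positive states just described. Regular perturbation, applied from time $t_0$, shows that the lower sink attracts the empty state for large $W$.

#### Part 4: The two losses

Let $\Lambda_0$ be the total arrival rate of the switch. At any equilibrium, its types perish at total rate at most $\Lambda_0$. Each ladder stage has arrival rate $k(k-1)+o(1)$ and perishing rate $k(k-2)r+o(1)$. Thus at either sink
$$
\frac{\ell}{\Lambda}=\frac{k-2}{k-1}\,r+O(\Lambda_0/N)+o(1).
$$
Choose the parameters in the following order.

1. Fix $Z$ and the switch, including $\varepsilon$ for Patient, so that the two values of $r$ are within $\eta/3$ of $1$ and $0$.
2. Take $N$ so large that the second term is below $\eta/3$ and $\|x^0\|\le\eta\Lambda$.
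3. Take $M$ large. Then take $\rho$ and $\varepsilon$ small for Greedy, or $W$ large for Patient, so that the last term is below $\eta/3$.

This proves the claims about the ODE.

#### Part 5: Exponentially long horizons

Let $x^*$ be either sink, and let $x$ be the corresponding initial state. Choose a closed ball $U$ about $x^*$, relative to the orthant, inside its basin. Choose $T_1$ so that $\Psi_{T_1}$ maps $U$ and a neighborhood of $x$ into the concentric ball of half the radius. By Proposition 1 and the Markov property, there are $C,c>0$ with
$$
\mathbb P(X_{iT_1}/m\notin U)\le i\,Ce^{-2cm}\qquad(i\ge1).
$$
Given $\theta>0$, choose $T_2$ so that $\|\Psi_ty-x^*\|\le\theta$ for all $y\in U$ and $t\ge T_2$. For $T_2+2T_1\le t\le e^{cm}$, restart the ODE at a multiple of $T_1$ in $[t-T_2-T_1,\,t-T_2]$. Proposition 1 and the moment bounds from (6) give
$$
\limsup_{m\to\infty}\ \sup_{T_2+2T_1\le t\le e^{cm}}\mathbb E\|X_t/m-x^*\|\le\theta .
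$$
At these times, the expected perishing intensity divided by $m$ is $\ell(x^*)+O(\theta)+o(1)$. The initial interval is negligible because $T_m\to\infty$. Letting $\theta\to0$ gives $L^m_{T_m}(x)\to\ell(x^*)/\Lambda$. ∎
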